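# Many-sorted epistemic logic with several views per agent: completeness and finite axiomatizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault, Kniazev and Ledent proved that a modal logic with one sort for worlds and one for each agent is complete for chromatic hypergraphs, where an agent has at most one view in a world. We extend their theorem in two ways at once. Agent $a$ may have up to $k_a\in\{1,2,\dots,\infty\}$ views in a world, and any chosen family of groups receives sorts and distributed knowledge operators. For every such signature on finitely many agents, we give a strongly complete calculus with a decidable set of axioms, and we prove the finite model property.

We then determine, in two settings, when finitely many axiom schemes and rules suffice, where rules must preserve truth throughout a model. With all groups present, they suffice exactly when all bounds are finite, or at most two bounds exceed $1$, or the bounds exceeding $1$ are $2,k,\infty$ with $k$ finite. With all bounds infinite, they suffice exactly when no group contains two groups that overlap without being nested.

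## 1 Introduction

What an agent knows depends on its local view: it knows $\Phi$ when $\Phi$ holds in all worlds compatible with that view. Chromatic hypergraphs represent this directly, with views as vertices and worlds as hyperedges. The logic $\mathsf{2CH}$ of Goubault, Kniazev and Ledent [1] has separate formulas for views and for worlds. Their main theorem says that it is sound and complete for these models.

That paper suggests two extensions without proving results about them. One allows an agent several views of the same world. The other adds distributed knowledge. We treat them together.

**Pooling views.** When each agent has one view, a group has only one way to combine its information. When agents have several, a view of the group is a choice of one view per member. The group views in a world then form a Cartesian product, which we call a *box*. The logic must describe the ways in which properties of groups can be distributed over a box.

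This is harder when groups overlap. Fix a view of $b$. Suppose that $a$ has two views which, pooled with that of $b$, yield numbers $u_0,u_1\in\{1,\dots,N\}$. Suppose that $c$ has a view for each pair $(j_0,j_1)$ of such numbers, and that pooling it with the view of $b$ yields an index $i$ with $u_i\neq j_i$. The pair $(u_0,u_1)$ shows that this is impossible. We shall see that no finite calculus derives all impossibilities of this kind.

**Results.** A *signature* specifies finitely many agents, a family of groups including the singletons, and the bounds $k_a$.

- For every signature we obtain strong completeness, the finite model property, and a decision procedure that takes exponential time once the signature is fixed (Theorem 10). The theorem of [1] is the case of singleton groups and bounds $1$ (Corollary 11).
- We classify the finitely axiomatizable signatures among those that have all groups (Theorem 17). The minimal obstructions are the lists of bounds $(2,\infty,\infty)$, $(3,3,\infty)$ and $(2,2,2,\infty)$.
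- We also classify them among the signatures whose bounds are all infinite (Theorem 18).

In the negative cases, even infinitely many schemes and rules do not suffice if they use a bounded number of letters. Rules are always required to preserve truth throughout a model.

**Related work.** With one view per agent, single-sorted logics of distributed knowledge are axiomatized over simplicial and semi-simplicial models in [2, 3]. Combinations with common knowledge are axiomatized in [4, 5].

Several views of one agent resemble several bearers of one name in epistemic logics with names [6, 7]. The closest work on pooling them is that of Van De Putte and Klein [8], who axiomatize modalities for pointwise intersections of neighborhoods. These languages evaluate formulas at worlds. Ours also describes a pooled view and its components, which is the source of the obstructions.

Several of our tools have known origins. Reducing completeness to formulas of modal depth one is a method of coalgebraic logic [9]. The formulas $\beta_Q$ are in the style of Jankov [10]. Lemma 7 adapts the valuation constructions of [11, 12]. Refuting finite axiomatizability with structures that are almost representable goes back to Monk [13], and [14] proves a related result for qualitative calculi. The case $(2,k,\infty)$ uses the idea behind homomorphism duality for trees [15].

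**Plan of the paper.** Section 2 defines the logic, and Section 3 proves completeness. Section 4 contains the classifications. Section 5 discusses neighborhood frames and adds common knowledge. Three proofs are given in the appendix.

## 2 Two-level logic with group sorts

Fix a finite nonempty set $\mathcal A$ of agents and a family $\mathcal G$ of nonempty subsets of $\mathcal A$ containing all singletons. The word *group* always means a member of $\mathcal G$, and we write $a$ for $\{a\}$. Fix also bounds $k_a\in\{1,2,\dots,\infty\}$, where $\infty$ imposes no restriction. We write $[N]=\{1,\dots,N\}$.

### 2.1 Syntax

There is a sort $e$ for worlds and a sort for each group. Each sort has countably infinitely many atoms.

**Definition 1.** Group formulas and world formulas are given by

$$\varphi_G::=p_G\mid\top\mid\neg\varphi_G\mid\varphi_G\wedge\varphi_G\mid\Diamond_G\Phi\mid{\uparrow_H^G}\varphi_H\qquad(H\subsetneq G),$$

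$$\Phi::=p_e\mid\top\mid\neg\Phi\mid\Phi\wedge\Phi\mid\mathsf E_G\varphi_G .$$

Put $\Box_G=\neg\Diamond_G\neg$ and $\mathsf A_G=\neg\mathsf E_G\neg$. The operator $\Box_G$ expresses distributed knowledge, and $\mathsf E_G,\mathsf A_G$ quantify over the views of $G$ in a world. The operator $\uparrow_H^G$ inspects the $H$-part of a view of $G$. We omit its indices when they are clear.

### 2.2 Semantics

A *box* $X$ is a family of possibly empty sets $X_a$, its *sides*, with $|X_a|\le k_a$. Its tuples of sort $G$ form the set $X_G=\prod_{a\in G}X_a$. We write $x|_H$ for the restriction of a tuple.

**Definition 2.** A *hypergraph* consists of a set $W$ of worlds and, for each $w\in W$, a box $V^w$ with at least one nonempty side. The *views* of $G$ form the set $V_G=\bigcup_w V^w_G$. A *hypergraph model* adds a valuation, sending atoms of sort $e$ to subsets of $W$ and atoms of sort $G$ to subsets of $V_G$.

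When all bounds are $1$, these are the chromatic hypergraphs of [1]. Atoms and Boolean connectives are interpreted as usual, and

$$\begin{aligned}
w\models\mathsf E_G\varphi&\iff v\models\varphi\text{ for some }v\in V_G^w,\\
v\models\Diamond_G\Phi&\iff w\models\Phi\text{ for some }w\text{ with }v\in V^w_G,\\
v\models{\uparrow_H^G}\varphi&\iff v|_H\models\varphi .
\end{aligned}$$

With bounds $1$, the operator $\uparrow_H^G$ is definable as $\Diamond_G\mathsf E_H$.

### 2.3 An example

**Example 3.** Consider the shared memory of [1]. A world is a pair of bits. Each of $a,b$ has two views in it, one for each cell, recording the cell and its content. Let $\mathit{odd}$ say that the bits differ, and let $l_a,l_b$ say that the view concerns the left cell.

At the world $(0,1)$, the formula $\mathsf E_{ab}\Box_{ab}\mathit{odd}$ holds and $\mathsf A_{ab}\Box_{ab}\mathit{odd}$ fails. We can also say which pooled views are informative:

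$$\mathsf A_{ab}\big(\Box_{ab}\mathit{odd}\leftrightarrow\neg({\uparrow}l_a\leftrightarrow{\uparrow}l_b)\big).$$

## 3 Axiomatics

The *base calculus* $\mathsf B$ has classical propositional logic at every sort. Following [1], it has monotonicity rules for $\Diamond_G,\Box_G,\mathsf E_G,\mathsf A_G$, necessitation for $\Box_G,\mathsf A_G$, and the two-way adjunction rules

$$\vdash\Phi\to\mathsf A_G\varphi\iff{}\vdash\Diamond_G\Phi\to\varphi,\qquad\quad\vdash\varphi\to\Box_G\Phi\iff{}\vdash\mathsf E_G\varphi\to\Phi .$$

It has the axioms of surjectivity, $\varphi\to\Diamond_G\mathsf E_G\varphi$, and non-emptiness, $\bigvee_a\mathsf E_a\top$. For $\uparrow$ we add necessitation and

$${\uparrow}\neg\varphi\leftrightarrow\neg{\uparrow}\varphi,\qquad{\uparrow}(\varphi\wedge\psi)\leftrightarrow({\uparrow}\varphi\wedge{\uparrow}\psi),$$

$${\uparrow_H^G}{\uparrow_K^H}\varphi\leftrightarrow{\uparrow_K^G}\varphi,\qquad\mathsf E_G{\uparrow_H^G}\varphi\to\mathsf E_H\varphi .$$

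The calculus $\mathsf B+\Lambda$ also has all substitution instances of the formulas in $\Lambda$ as axioms.

A group formula is *plain* if it contains no $\Diamond$. For a plain $\varphi$ and a tuple $x$ of its sort, let $\varphi(x)$ be the propositional formula obtained by erasing each $\uparrow$ and replacing each atom $p$ of sort $H$ by a letter $(p,x|_H)$. The set $\mathsf{Box}$ consists of the formulas

$$\neg\Big(\bigwedge_{i=1}^m\mathsf E_{G_i}\varphi_i\wedge\bigwedge_{G\in\mathcal G}\mathsf A_G\theta_G\Big),\qquad\varphi_i,\theta_G\text{ plain},$$

such that, for every box $X$ with sides contained in $[m]$ and all $x^i\in X_{G_i}$, the formula

$$\bigwedge_i\varphi_i(x^i)\wedge\bigwedge_G\bigwedge_{x\in X_G}\theta_G(x)\tag{1}$$

is propositionally unsatisfiable. This condition is decidable.

### 3.1 Patterns

**Definition 4.** A *pattern* $T$ is a family of sets $(T_G)_{G\in\mathcal G}$ with maps $T_G\to T_H$, $t\mapsto t|_H$, for $H\subseteq G$, such that $t|_G=t$ and $(t|_H)|_K=t|_K$. Its size is $|T|=\sum_G|T_G|$.

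A *morphism* is a family of maps commuting with restriction. A *quotient* is the target of a morphism that is onto at every sort. A pattern is *realizable* if it is a quotient of a box.

We use two constructions.

**(Q) Quotient by sets.** Given $Z_i\subseteq T_{G_i}$ for $i\in[m]$, identify $t,t'\in T_G$ when $t|_{G_i}\in Z_i\Leftrightarrow t'|_{G_i}\in Z_i$ for all $G_i\subseteq G$. This gives a quotient of size at most $|\mathcal G|2^m$. Each $Z_i$ is *saturated*, that is, a union of classes.

**(E) Extension.** Let $X$ be a box whose nonempty sides are exactly those of a group $G$, and let $f:X_G\to T_G$. Suppose that, for each group $K\subseteq G$, changing one coordinate of $x$ outside $K$ never changes $f(x)|_K$. Then $x|_K\mapsto f(x)|_K$ is well defined and extends $f$ to a morphism.

A *local formula* is a Boolean combination of formulas $\mathsf E_G\varphi$ with $\varphi$ plain. It can be evaluated in a pattern with a valuation, letting $\mathsf E_G$ range over $T_G$. Its truth is unchanged when the valuation is pulled back along a surjective morphism. A pattern *validates* it if it is true under all valuations.

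Call a set $\Lambda$ of local formulas *adequate* if the finite patterns validating $\Lambda$ are exactly the finite realizable patterns.

**Lemma 5.** *The set $\mathsf{Box}$ is adequate. For each finite non-realizable $Q$, some $\beta_Q\in\mathsf{Box}$ is refutable in every pattern having $Q$ as a quotient.*

*Proof.* If a member of $\mathsf{Box}$ is refutable in a realizable pattern, it is refutable in a box. Choose witnesses $x^i$ for its $m$ existential conjuncts. Their coordinates span a box with sides of size at most $m$ on which (1) is satisfied. This is a contradiction.

Given $Q$, take an atom $p_t$ for each element $t$, and put $\varphi_t=p_t$ and

$$\theta_G=\bigvee_{t\in Q_G}\Big(p_t\wedge\bigwedge_{t'\in Q_G\setminus\{t\}}\neg p_{t'}\wedge\bigwedge_{H\subsetneq G}{\uparrow}p_{t|_H}\Big).$$

An assignment satisfying (1) would give, for each tuple $x$, a unique $t$ with $(p_t,x)$ true. The map $x\mapsto t$ would be a morphism from a box onto $Q$. So the resulting formula $\beta_Q$ belongs to $\mathsf{Box}$. If $q:T\to Q$ is onto, the valuation $p_t\mapsto q^{-1}(t)$ refutes $\beta_Q$. Taking $T=Q$ completes the proof of adequacy. ∎

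### 3.2 Completeness

**Definition 6.** A *pseudo-model* consists of a set $W$, a pattern $T$, nonempty subpatterns $T^w$ for $w\in W$ whose union is $T$, and a valuation. It is *realizable* if every $T^w$ is.

Truth is defined as in Section 2.2, with $T$ in place of $V$. In particular, hypergraph models are pseudo-models. A *bounded morphism* $f$ consists of a map $W\to W'$ and a morphism $T\to T'$ such that:

- atoms are preserved and reflected;
- $f$ maps $T^w$ onto $T'^{f(w)}$;
- if $f(t)\in T'^{w'}$, then $t\in T^w$ for some $w$ with $f(w)=w'$.

By induction on formulas, bounded morphisms preserve and reflect truth.

**Lemma 7.** *Every realizable pseudo-model is the image of a hypergraph model under a surjective bounded morphism. If the pseudo-model is finite and is realized by boxes with sides of size at most $N$, the hypergraph can be taken of size $|W|\,(2|T|)^{\mathrm{poly}(N)}$.*

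*Proof.* Fix surjective morphisms $f^w:X^w\to T^w$ from boxes, and a set $I$ at least as large as every side. We ignore groups with $T_G=\emptyset$, since no $X^w$ has tuples of these sorts. Equip each remaining $T_G$ with an abelian group operation $+$.

Let $U_a$ be the set of pairs $v=(i_v,c_v)$, where $i_v\in I$ and $c_v$ is a table with an entry $c_v(G,\mathbf i)\in T_G$ for every $G\ni a$ and $\mathbf i\in I^G$. Label each $v\in\prod_{a\in G}U_a$ by

$$\lambda(v)=\sum_{a\in G}c_{v_a}\big(G,(i_{v_b})_{b\in G}\big).$$

A *placement* of $w$ is a family of maps $h_a:X_a^w\to U_a$ with $\lambda(h(y))=f^w(y)$ for all tuples $y$ of $X^w$.

*Claim.* Every $w$ has a placement. If $x\in X^w_G$ and $v\in\prod_{a\in G}U_a$ satisfy $\lambda(v|_H)=f^w(x|_H)$ for all groups $H\subseteq G$, then some placement has $h(x)=v$.

For the second assertion, choose injections $\iota_a:X_a^w\to I$ with $\iota_a(x_a)=i_{v_a}$ for $a\in G$. Set $h_a(x_a)=v_a$, and call all other vertices of $X^w$ *free*. A free vertex $z$ receives the index $\iota(z)$ and a table to be chosen.

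Consider the equation $\lambda(h(y))=f^w(y)$ for $y\in X_H^w$. If $y$ has no free coordinate, it is a restriction of $x$, and the equation holds by assumption. Otherwise the sum contains an entry still to be chosen, so the equation can be solved. It involves only entries indexed by $(H,\iota(y))$. By injectivity, different equations involve different entries, so all can be solved at once. The same argument with every vertex free proves the first assertion.

Now take as worlds the pairs $(w,h)$ with $h$ a placement of $w$. Give $(w,h)$ the sides $h_a(X_a^w)$. These respect the bounds and are not all empty. The tuples of $(w,h)$ are exactly the tuples $h(y)$. Hence $\lambda$ commutes with restriction on the views of this hypergraph, and it maps the box of $(w,h)$ onto $T^w$.

If $v$ is a view and $\lambda(v)\in T^{w'}$, choose $x$ with $f^{w'}(x)=\lambda(v)$. The claim gives a world $(w',h')$ containing $v$. After pulling back the valuation, $\lambda$ and $(w,h)\mapsto w$ therefore form a surjective bounded morphism.

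In the finite case take $I=[N]$. Then $|U_a|\le N|T|^{|\mathcal G|N^{|\mathcal A|}}$, and each $w$ has at most $\prod_a|U_a|^N$ placements. ∎

A set of formulas of one sort is *consistent* if no finite conjunction of its members has a derivable negation. The *canonical pseudo-model* of $\mathsf B+\Lambda$ takes for $W$ and $T_G$ the maximal consistent sets of sorts $e$ and $G$. Atoms are interpreted by membership, and

$$t|_H=\{\varphi:{\uparrow_H^G}\varphi\in t\}\quad(H\subsetneq G),\qquad T^w_G=\{t:\mathsf E_G\varphi\in w\text{ for all }\varphi\in t\}.$$

**Lemma 8.** *If $\Lambda$ is adequate, this is a realizable pseudo-model in which truth coincides with membership.*

*Proof.* Necessitation and the first three axioms for $\uparrow$ make $T$ a pattern. The fourth makes each $T^w$ a subpattern.

As in [1], the rules make $\Box_G$ and $\mathsf A_G$ normal modalities, and they yield $\Phi\to\mathsf A_G\Diamond_G\Phi$ and $\varphi\to\Box_G\mathsf E_G\varphi$. Thus $t\in T_G^w$ if and only if $\Diamond_G\Phi\in t$ for all $\Phi\in w$. The existence lemma of normal modal logic gives

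$$\mathsf E_G\varphi\in w\iff\exists t\in T_G^w\ (\varphi\in t),\qquad\Diamond_G\Phi\in t\iff\exists w\ (t\in T^w_G\text{ and }\Phi\in w).\tag{2}$$

By surjectivity and non-emptiness, the $T^w$ cover $T$ and are nonempty. Truth coincides with membership by induction, using (2).

It remains to realize $T^w$. For a finite set $\Sigma$ of group formulas, let $Q^\Sigma$ be the quotient of $T^w$ by the sets $\{t:\varphi\in t\}$, $\varphi\in\Sigma$. Every subset of $Q^\Sigma_G$ is defined by a formula of sort $G$, so a valuation on $Q^\Sigma$ determines a substitution. By (2), a local formula is true under the valuation exactly when its substitution instance lies in $w$. Hence $Q^\Sigma$ validates $\Lambda$.

By adequacy there is a surjective morphism $f^\Sigma:X^\Sigma\to Q^\Sigma$ from a box. For each tuple $x$, choose a representative $t^\Sigma(x)\in T^w$ of the class $f^\Sigma(x)$.

Take an ultrafilter on the finite sets $\Sigma$ that contains $\{\Sigma:\varphi\in\Sigma\}$ for every $\varphi$. Let $X_a$ be the ultraproduct of the sets $X_a^\Sigma$. These sets are either all empty or all nonempty, and finite bounds pass to ultraproducts. For $x\in X_G$ represented by $(x^\Sigma)_\Sigma$, put

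$$f(x)=\{\varphi:\varphi\in t^\Sigma(x^\Sigma)\text{ for almost all }\Sigma\}.$$

This set is maximal consistent. Each of its formulas belongs to a member of $T^w_G$, so $f(x)\in T^w_G$.

The sets $t^\Sigma(x^\Sigma)|_H$ and $t^\Sigma(x^\Sigma|_H)$ agree on $\Sigma$, so $f$ is a morphism. Given $t\in T_G^w$, choose each $x^\Sigma$ so that $f^\Sigma(x^\Sigma)$ is the class of $t$. Then $f(x)=t$, so $f$ is onto. ∎

**Proposition 9.** *For a fixed signature, a satisfiable formula of length $n$ has a hypergraph model of size $2^{\mathrm{poly}(n)}$, and satisfiability is decidable in time $2^{\mathrm{poly}(n)}$.*

The proof is in Appendix A.1.

**Theorem 10.** *For every signature and every adequate $\Lambda$, in particular for $\Lambda=\mathsf{Box}$, the calculus $\mathsf B+\Lambda$ is sound and strongly complete for hypergraph models at every sort. Its theorems are also exactly the formulas valid in finite hypergraph models. For a fixed signature, theoremhood is in ExpTime.*

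*Proof.* Soundness of $\mathsf B$ is read off the truth clauses. A valuation of finitely many atoms on a box factors through a finite quotient, by (Q). That quotient validates $\Lambda$. Hence boxes validate $\Lambda$, and all substitution instances of $\Lambda$ are valid.

A consistent set extends to a maximal one, so it is satisfied in a hypergraph model by Lemmas 8 and 7. The remaining assertions follow from Proposition 9. ∎

**Corollary 11.** *If all bounds are $1$, one may take for $\Lambda$ the formulas $\mathsf E_Gp\to\mathsf A_Gp$ and $\big(\bigwedge_{a\in G}\mathsf E_a\top\big)\to\mathsf E_G\top$, for $G\in\mathcal G$.*

*Proof.* They say that $|T_G|\le1$, and that $T_G$ is nonempty whenever all $T_a$ with $a\in G$ are. Such patterns are exactly the boxes, up to isomorphism, and they have no proper quotients. ∎

With singleton groups, the second formula is trivial. The first is interderivable, by adjunction, with the functionality axiom $\Diamond_a\mathsf E_a\varphi\to\varphi$. We thus recover the completeness theorem for $\mathsf{2CH}$.

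## 4 Finite axiomatizability

A *rule* has finitely many premises and a conclusion, and it may be applied under any sort-preserving substitution. Axioms are rules without premises. A rule is *sound* if, in every hypergraph model where its premises hold everywhere, its conclusion holds everywhere. All rules of $\mathsf B$ are sound in this sense.

A signature is *finitely axiomatizable* if finitely many sound rules derive all its valid formulas.

**Proposition 12.** *The following are equivalent.*

1. *There is a finite adequate set.*
2. *The signature is finitely axiomatizable.*
3. *For some $m$, the sound rules with at most $m$ atoms each derive all valid formulas.*
4. *For some $r$, every finite non-realizable pattern has a non-realizable quotient of size at most $r$.*

*Proof.* Theorem 10 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $4\Rightarrow1$, take $\beta_Q$ for one $Q$ in each isomorphism class of non-realizable patterns of size at most $r$.

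For $3\Rightarrow4$, put $r=|\mathcal G|2^m$. Suppose that $T$ is finite and non-realizable, but all its quotients of size at most $r$ are realizable. Then $T$ is nonempty, so each valuation makes it a pseudo-model with one world.

Consider a sound rule with at most $m$ atoms, and a valuation on $T$ under which its premises hold everywhere. We may take all other atoms to be false. The quotient (Q) by the values of its group atoms is a surjective bounded morphism onto a realizable one-world pseudo-model. By Lemma 7, the latter is a bounded morphic image of a hypergraph model. The premises hold everywhere in that model, so the conclusion does too. Transferring back, the conclusion holds everywhere in $T$.

The same holds for substitution instances of the rule, since a substitution only changes the valuation. So every derivable formula holds everywhere in $T$ under every valuation. But $\beta_T$ is valid in hypergraph models and refutable in $T$, which contradicts 3. ∎

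### 4.1 Obstructions

We refute condition 4 with constraint problems whose difficulty disappears when values are merged.

Let $Y=Y_1\times\dots\times Y_d$ be a finite grid, with $d\ge2$ and all $|Y_i|\ge2$. Its elements are *cells*. The *line* $L_i(y)$ consists of the cells that agree with $y$ outside coordinate $i$.

**Definition 13.** A *puzzle* on $Y$ has a finite set $D$ of values and a nonempty set $S_y\subseteq D^d$ of *states* for each cell $y$. A state $s$ at $y$ proposes the value $s_i$ for the line $L_i(y)$. A *solution* chooses one state at every cell so that all proposals for each line agree.

An *$n$-coloring* $\gamma$ gives a map $\gamma_L:D\to[n]$ for each line $L$. A *$\gamma$-solution* requires only that the proposals for each $L$ have the same $\gamma_L$-color.

The puzzle is *$n$-deceptive* if some state at some cell occurs in no solution, while for every $n$-coloring $\gamma$, every state at every cell occurs in a $\gamma$-solution.

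**Lemma 14.** *Let a group $G$ contain distinct agents $b,a_1,\dots,a_d$, with $k_b=\infty$. Suppose that for each $i$ some group $H_i\subseteq G$ omits $a_i$ and contains all the other listed agents. If for every $n$ there is an $n$-deceptive puzzle with $|Y_i|\le k_{a_i}$ for all $i$, then the signature is not finitely axiomatizable.*

*Proof.* Given $r\ge1$, take such a puzzle for $n=r^{|\mathcal G|}$. Put $T_G=\{(y,s):s\in S_y\}$. For $K\subseteq G$, let $(y,s)|_K$ retain the coordinates $y_i$ with $a_i\in K$ and the coordinates $s_i$ with $H_i\subseteq K$. Let $T_K$ be the set of these restrictions, and put $T_K=\emptyset$ for $K\not\subseteq G$. In particular, $T_{a_i}=Y_i$.

*The pattern $T$ is not realizable.* Suppose that $f$ maps a box $X$ onto $T$. Choose $x^*$ with $f(x^*)=(y^*,s^*)$, where $s^*$ occurs at $y^*$ in no solution. Choose sections $\xi_i:Y_i\to X_{a_i}$ of $f$ with $\xi_i(y_i^*)=x^*_{a_i}$.

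Let $x^y$ be $x^*$ with each $a_i$-coordinate replaced by $\xi_i(y_i)$. Then $f(x^y)=(y,s^y)$ for some $s^y\in S_y$. If $L_i(y)=L_i(y')$, then $x^y$ and $x^{y'}$ agree on $H_i$, so $s_i^y=s_i^{y'}$. Thus $(s^y)_y$ is a solution with $s^{y^*}=s^*$, a contradiction.

*Every quotient $q:T\to Q$ of size at most $r$ is realizable.* If $a_i\notin K\subseteq G$, then $K$ contains no $H_j$ with $j\ne i$. So $(y,s)|_K$ depends only on the line $L=L_i(y)$ and the value $s_i$. Define

$$\gamma_L(s_i)=\big(q((y,s)|_K)\big)_{a_i\notin K\subseteq G},$$

and color the values never proposed for $L$ arbitrarily. At most $n$ colors are needed.

Let $X_b$ be the set of $\gamma$-solutions and let $X_{a_i}=Y_i$. Give the other agents of $G$ one-point sides, and the agents outside $G$ empty sides. For a $\gamma$-solution $\sigma=(\sigma^y)_y$, put $f(\sigma,y)=q(y,\sigma^y)$.

If $b\notin K$, then $K$ contains no $H_i$, so changing $\sigma$ does not change $f(\sigma,y)|_K$. If $a_i\notin K$, changing $y_i$ does not change it, because $\sigma$ is a $\gamma$-solution. By (E), $f$ extends to a morphism. Deceptiveness makes it onto $Q_G$, and hence onto $Q$.

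So condition 4 fails for every $r$. ∎

**Lemma 15.** *For every $n$, there are $n$-deceptive puzzles on the grids $2\times(n+1)^2$, $3\times3$ and $2\times2\times2$.*

*Proof.* **The first grid.** Its cells are pairs $(i,j)$ with $i\in\{0,1\}$ and $j=(j_0,j_1)\in[n+1]^2$. A state at $(i,j)$ proposes $u\in[n+1]$ for row $i$ and $v\in\{0,1\}$ for column $j$, subject to

$$v=i\ \Longrightarrow\ u\neq j_i .$$

There is no solution. Indeed, if the rows carry $u_0,u_1$ and the column $j=(u_0,u_1)$ carries $v$, the condition fails at $(v,j)$.

Now fix a coloring and a state $(u,v)$ at $(i,j)$. Give row $i$ the value $u$, column $j$ the value $v$, and every other column the value $1-i$. All cells of row $i$ are then satisfied. For row $1-i$, choose two distinct numbers of the same color. At each cell $(1-i,j')$, propose one of them that differs from $j'_{1-i}$. This is a $\gamma$-solution containing the given state.

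**The other two grids.** Fix a cell $o$. There are four lines $M_1,\dots,M_4$ that avoid $o$ and form a square: $M_i$ meets $M_{i+1}$ in a cell $c_i$ (indices modulo $4$), and opposite lines are disjoint. In the $3\times3$ grid, use the two rows and two columns missing $o$. In the cube, use the edges of a face missing $o$.

A *basic state* proposes a number in $[n^4+1]$ for each $M_i$ through its cell, and the symbol $*$ for each other line through it. The two numbers must be equal at $c_1,c_2,c_3$ and different at $c_4$. There is exactly one basic state $s^*$ at $o$.

For each cell $y\ne o$ and basic state $s$ at $y$, introduce a new value $[y,s]$. Let $\sigma_{y,s}$ be the assignment that agrees with $s$ on the lines through $y$ and gives $[y,s]$ to all other lines. The states of the puzzle are the basic states and the states induced at each cell by the assignments $\sigma_{y,s}$.

By construction, every state except $s^*$ at $o$ occurs in a solution. Given an $n$-coloring, choose numbers $z\neq z'$ that have the same color on each $M_i$. Use basic states with $z$ everywhere, except for one proposal $z'$ at $c_4$. This is a $\gamma$-solution containing $s^*$.

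It remains to show that no solution has $s^*$ at $o$. A solution cannot use only basic states, since the conditions around the square are contradictory. Hence, for some $(y,s)$, it uses the state induced by $\sigma_{y,s}$ at a cell $x\ne y$.

Each line through $x$ that misses $y$ then carries $[y,s]$. This value occurs only in states induced by $\sigma_{y,s}$, so the solution agrees with $\sigma_{y,s}$ at every cell of such a line. In both grids, the cells other than $y$ are connected by lines missing $y$. Thus the solution agrees with $\sigma_{y,s}$ at $o$. Some line through $o$ misses $y$, so the state at $o$ contains $[y,s]$ and is not $s^*$. ∎

### 4.2 Two classifications

The *profile* of a signature lists its bounds greater than $1$ in nondecreasing order. A signature is *full* if every nonempty set of agents is a group.

**Lemma 16.** *Condition 4 of Proposition 12 holds if all bounds are finite. It also holds for a full signature whose profile has length at most two, or is $(2,k,\infty)$ with $k$ finite.*

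The proof is in Appendix A.2. The last case rests on a simple observation: in a grid with two rows, deleting the row and column of one cell leaves no cycle of lines.

**Theorem 17.** *A full signature is finitely axiomatizable if and only if its profile contains no $\infty$, or has length at most two, or is $(2,k,\infty)$ with $2\le k<\infty$.*

*Proof.* Sufficiency follows from Lemma 16 and Proposition 12.

In every other case, some agent $b$ has bound $\infty$, and at least two other agents have bounds greater than $1$. If there are at least three such agents, use the grid $2\times2\times2$. Otherwise there are exactly two, with bounds $k\le k'$. If $k\ge3$, use the grid $3\times3$. If $k=2$, then $k'=\infty$, and we use the grid $2\times(n+1)^2$. In each case apply Lemmas 15 and 14 with $G=\{b,a_1,\dots,a_d\}$ and $H_i=G\setminus\{a_i\}$. ∎

Two groups *cross* if they intersect and neither contains the other.

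**Theorem 18.** *Suppose that all bounds are $\infty$. The signature is finitely axiomatizable if and only if no group contains two crossing groups. In that case the formulas*

$$\bigwedge_{i=1}^m\mathsf E_{H_i}p_i\ \to\ \mathsf E_G\bigwedge_{i=1}^m{\uparrow}p_i\tag{3}$$

*form an adequate set. Here $G$ ranges over the non-singleton groups, and $H_1,\dots,H_m$ are the maximal groups properly contained in $G$.*

*Proof.* Suppose that $H_1,H_2\subseteq G$ cross. Choose $b\in H_1\cap H_2$, $a_1\in H_2\setminus H_1$ and $a_2\in H_1\setminus H_2$. Lemma 14 applies with the first puzzle of Lemma 15.

Suppose now that there is no such crossing. Then $H_1,\dots,H_m$ partition $G$. A pattern validates (3) exactly when the restriction map $\rho_G:T_G\to\prod_iT_{H_i}$ is onto. This holds in boxes and passes to quotients.

Conversely, suppose that every $\rho_G$ is onto. Let $C$ be the set of families $c=(c_G)_G$ in which $c_G$ is a section of $\rho_G$. Put $X_a=T_a\times C$, and let $f_a$ be the first projection. Fix $a_G\in G$ for each non-singleton group, and define recursively

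$$f_G(x)=c_G\big(f_{H_1}(x|_{H_1}),\dots,f_{H_m}(x|_{H_m})\big),$$

where $c$ is the second component of $x_{a_G}$. Every group properly contained in $G$ lies in some $H_i$, so $f$ is a morphism by induction.

Given $t\in T_G$, choose $c$ with $c_H(\rho_H(t|_H))=t|_H$ for all non-singleton groups $H\subseteq G$. Put $x_a=(t|_a,c)$. Induction on $H$ gives $f_H(x|_H)=t|_H$. Hence $f$ is onto. ∎

For example, with two agents and no bounds, it suffices to add to $\mathsf B$ the single scheme $\mathsf E_a\varphi\wedge\mathsf E_b\psi\to\mathsf E_{ab}({\uparrow}\varphi\wedge{\uparrow}\psi)$. With three agents, all groups and no bounds, no finite set of sound rules suffices.

## 5 Links to related work

### 5.1 Neighborhood frames

As observed in [1], each view of $a$ in $w$ determines an $a$-neighborhood of $w$, namely the set of worlds containing that view. The formula $\mathsf E_G\Box_G\Phi$ says that one can choose an $a$-neighborhood for each $a\in G$ so that $\Phi$ holds on their intersection. This is the monotone form of the pooling modality of [8]. Theorem 10 axiomatizes it together with its universal counterpart $\mathsf A_G\Box_G$ and with conditions on the views being pooled.

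### 5.2 Common distributed knowledge

Following [4], add a world formula $\mathsf C_{\mathcal F}\Phi$ for each $\mathcal F\subseteq\mathcal G$. It holds at $w$ if $\Phi$ holds at every world reachable from $w$ in zero or more steps. A step joins two worlds that share a view of some $G\in\mathcal F$.

Write $\mathsf O_{\mathcal F}\Phi=\bigwedge_{G\in\mathcal F}\mathsf A_G\Box_G\Phi$, and add the usual axiom and rule:

$$\mathsf C_{\mathcal F}\Phi\to(\Phi\wedge\mathsf O_{\mathcal F}\mathsf C_{\mathcal F}\Phi),\qquad\quad\frac{\Psi\to(\Phi\wedge\mathsf O_{\mathcal F}\Psi)}{\Psi\to\mathsf C_{\mathcal F}\Phi}.$$

**Proposition 19.** *For adequate $\Lambda$, this extension of $\mathsf B+\Lambda$ is sound, and every consistent formula has a finite hypergraph model. Theorems 17 and 18 also hold for the extended language.*

The proof is in Appendix A.3.

## 6 Conclusion

The completeness theorem for chromatic hypergraphs extends to any number of views per agent and any family of group sorts. Decidability and the finite model property hold throughout. Finite axiomatizability can fail, and we have determined when it does for full signatures and for signatures with all bounds infinite.

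We have not classified the signatures that omit some groups and mix finite and infinite bounds. For these, Theorem 10 still gives a complete calculus, and Proposition 12 reduces finite axiomatizability to a question about finite patterns.

## A Proofs

### A.1 Proof of Proposition 9

We use Pratt's elimination method, as in [16]. Let $\Sigma$ be the set of subformulas of the given formula $\xi$, so $|\Sigma|\le n$.

A *type* of sort $G$ assigns truth values to the formulas of $\Sigma$ whose sort is a group contained in $G$. It must respect the Boolean connectives and give ${\uparrow}\varphi$ the value of $\varphi$. Types form a pattern $U$ of size at most $|\mathcal G|2^n$.

A *tile* consists of a truth assignment $\tau$ to the world formulas of $\Sigma$ that respects the Boolean connectives, a nonempty box $X$ with sides contained in $[n+1]$, and a morphism $f:X\to U$. We require:

- for $\mathsf E_G\varphi\in\Sigma$, that $\tau$ makes it true exactly when some $f(x)$ with $x\in X_G$ makes $\varphi$ true;
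- for $\Diamond_G\Phi\in\Sigma$, that if $\tau$ makes $\Phi$ true, then every $f(x)$ with $x\in X_G$ makes $\Diamond_G\Phi$ true.

There are $2^{\mathrm{poly}(n)}$ tiles. Repeatedly delete a tile if its image contains a type $t$ of sort $G$ making some $\Diamond_G\Phi$ true, while no remaining tile both makes $\Phi$ true and has $t$ in its image. This takes time $2^{\mathrm{poly}(n)}$.

The surviving tiles are the worlds of a realizable pseudo-model, with $T^w$ the image of the tile $w$. By induction, truth agrees with the assigned values on $\Sigma$. If $\xi$ holds somewhere in this pseudo-model, Lemma 7 gives a hypergraph model of size $2^{\mathrm{poly}(n)}$.

Conversely, take a hypergraph model of $\xi$. A world $w$ yields a tile from any nonempty sub-box of $V^w$ that has sides of size at most $n+1$ and contains witnesses for all formulas $\mathsf E_G\varphi\in\Sigma$ true at $w$. At most $n$ witnesses are needed, so any prescribed tuple of $V^w$ can be included. These tiles therefore meet all of one another's $\Diamond$-requirements, and none is ever deleted. Hence $\xi$ holds somewhere in the surviving pseudo-model. ∎

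### A.2 Proof of Lemma 16

Let $T$ be finite and non-realizable. Here *bounded* means bounded in terms of the signature. By (Q), it suffices to find boundedly many sets whose quotient is non-realizable.

Every realizable pattern satisfies

$$|T_G|\le\textstyle\prod_{a\in G}k_a\quad\text{for all }G.\tag{4}$$

If (4) fails at $G$, take the quotient by $1+\prod_{a\in G}k_a$ distinct singletons of $T_G$. It still violates (4). We may therefore assume (4). If all bounds are finite, $T$ itself has bounded size, which proves the first assertion.

Now let the signature be full, and let $S=\{a:T_a\ne\emptyset\}$. This set is nonempty and is the same for all quotients of $T$. A box mapping onto such a quotient has nonempty sides exactly on $S$. So realizability requires that

$$T_S\to T_G\text{ is onto for all groups }G\subseteq S.\tag{5}$$

If some $t\in T_G$ is missed, the quotient by $\{t\}$ also violates (5). We may therefore assume (5). If all agents of $S$ have finite bounds, $T$ again has bounded size. Two cases remain.

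**Two agents $b,c\in S$ have bound $\infty$.** All other bounds are then $1$. Put $u(t)=t|_{S\setminus\{c\}}$ and $v(t)=t|_{S\setminus\{b\}}$. In a realizable pattern, the map

$$(u,v):T_S\to T_{S\setminus\{c\}}\times T_{S\setminus\{b\}}$$

is onto. If it misses a pair $(u_0,v_0)$ in $T$, the quotient by $\{u_0\}$ and $\{v_0\}$ is non-realizable, and we are done.

Suppose instead that it is onto. Take $X_b=T_S$, $X_c=T_{S\setminus\{b\}}$, and one-point sides for the rest of $S$. Choose $f(t,v_0)\in T_S$ above $(u(t),v_0)$, with $f(t,v(t))=t$. By (E) and (5), this realizes $T$, a contradiction.

**Exactly one agent $b\in S$ has bound $\infty$.** Put $P=S\setminus\{b\}$. It is nonempty, since otherwise $T$ is a box. By the hypothesis on the profile, all agents in $P$ have bound $1$, except possibly an agent $a$ of bound $2$ and another agent $c$ of finite bound. If either is missing, use for it a dummy name outside $S$. Put $u(t)=t|_{S\setminus\{c\}}$ and $v(t)=t|_{S\setminus\{a\}}$.

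A *base* is a morphism $g:Y\to T$ from a box with nonempty sides exactly on $P$. By (4), there are boundedly many bases up to renaming the elements of $Y$. Write $Y_P=I\times J$, where $I$ is the side of $a$ and $J$ is the side of $c$, with one point for a dummy. Thus $|I|\le2$.

A *sheet* over $g$ is a family $(t_{ij})_{i\in I,j\in J}$ in $T_S$ such that:

- $t_{ij}|_P=g(i,j)$;
- $u(t_{ij})$ does not depend on $j$;
- $v(t_{ij})$ does not depend on $i$.

The pattern $T$ is realizable if and only if, for some base $g$, every element of $T_S$ occurs in a sheet over $g$. Indeed, a realizing box restricts to a base, and each element of its $b$-side gives a sheet. Conversely, take the sheets as the $b$-side and apply (E) and (5). The same equivalence holds for every quotient of $T$.

We next test whether a given $t\in T_S$ occurs at a given cell in a sheet over $g$. Name that cell $(0,j_0)$, and assume $t|_P=g(0,j_0)$, as is necessary. Define

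$$R_{ij}=\{(u(s),v(s)):s\in T_S,\ s|_P=g(i,j)\},$$

$$N_{j_0}=\{v(t)\},\qquad N_j=\{v':(u(t),v')\in R_{0j}\}\quad(j\ne j_0).$$

If $I=\{0,1\}$, also define

$$M_j=\{u':(u',v')\in R_{1j}\text{ for some }v'\in N_j\}.$$

The set $N_j$ lists the possible $v$-values in column $j$. The set $M_j$ lists the $u$-values in row $1$ compatible with one of them. So the required sheet exists exactly when

$$\text{all }N_j\text{ are nonempty and, if }|I|=2,\ \textstyle\bigcap_jM_j\neq\emptyset.\tag{6}$$

Since $T$ is non-realizable, each base $g$ has an element $t_g\in T_S$ occurring in no sheet. Let $q:T\to Q$ be the quotient by the following boundedly many sets:

- all singletons of $T_G$, for $G\subseteq P$;
- the sets $\{u(t_g)\}$, $N_j$ and $M_j$, for each base $g$ and each cell that $g$ sends to $t_g|_P$.

The map $q$ is bijective on the sorts contained in $P$. Hence $Q$ has the same bases as $T$, the same cells are candidates for $q(t_g)$, and the relations $R_{ij}$ of $Q$ are the images of those of $T$.

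Since $\{u(t_g)\}$ is saturated, the sets $N_j$ computed in $Q$ are the images $q(N_j)$. Since the $N_j$ are saturated, the sets $M_j$ computed in $Q$ are the images $q(M_j)$. Since the $M_j$ are saturated, $\bigcap_jq(M_j)=q(\bigcap_jM_j)$.

Thus (6) still fails for $q(t_g)$ at every candidate cell. This holds for every base, so $Q$ is non-realizable. ∎

### A.3 Proof of Proposition 19

The new axiom and rule are sound by the definition of reachability. Bounded morphisms map steps to steps and allow steps to be lifted, so they preserve and reflect $\mathsf C_{\mathcal F}$. The proof of Lemma 8 still shows that the canonical pseudo-model is realizable and satisfies (2), since these parts use only membership.

We apply the usual filtration argument for common knowledge [16]. Given a consistent $\xi$, let $\Sigma$ contain the subformulas of $\xi$. Add those of $\mathsf O_{\mathcal F}\mathsf C_{\mathcal F}\Phi$ for each $\mathsf C_{\mathcal F}\Phi$ occurring in $\xi$.

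Take the quotient of the canonical pattern by the sets $\{t:\varphi\in t\}$ for group formulas $\varphi\in\Sigma$. Identify worlds that agree on $\Sigma$ and whose subpatterns have the same image. The result is a finite realizable pseudo-model, and each class of worlds is defined by a formula.

We show by induction that, for formulas of $\Sigma$, truth at a class coincides with membership. If $[t]$ belongs to $[w]$, then some $t'$ equivalent to $t$ belongs to $T^w$. Together with (2), this handles $\mathsf E_G$ and $\Diamond_G$. The only other case needing an argument is $\mathsf C_{\mathcal F}\Phi$.

Suppose that $\mathsf C_{\mathcal F}\Phi\in w$ and that there is a step from $[w]$ to $[w']$. Choose equivalent $t\in T_G^w$ and $t'\in T_G^{w'}$ with $G\in\mathcal F$. The axiom puts $\Box_G\mathsf C_{\mathcal F}\Phi$ in $t$, and hence in $t'$. So $\mathsf C_{\mathcal F}\Phi\in w'$. It follows that $\Phi$ holds at every reachable class.

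Conversely, suppose that $\Phi$ holds at every class reachable from $[w]$, and let $\Psi$ define the union of these classes. By (2) and the induction hypothesis, every maximal consistent set containing $\Psi$ contains $\Phi\wedge\mathsf O_{\mathcal F}\Psi$. So $\Psi\to(\Phi\wedge\mathsf O_{\mathcal F}\Psi)$ is derivable, and the rule gives $\mathsf C_{\mathcal F}\Phi\in w$.

Lemma 7 now yields a finite hypergraph model of $\xi$. Finally, the proof of Proposition 12 depends on the language only through completeness and invariance under bounded morphisms. It therefore applies to the extended language. Its condition 4 is unchanged, so Theorems 17 and 18 carry over. ∎
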